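# Optimal Frequency Estimation with Gradual Release of Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan showed that the Local Differential Privacy (LDP) guarantee of a randomized response can be relaxed repeatedly without losing any of its utility. On a domain of size $m$, however, the variance of randomized response can exceed the best possible by a factor of order $m$. This paper optimizes over all relaxation algorithms.

For every domain size and every sequence of budgets, we determine exactly which variances can be achieved together. They are described by a linear program of polynomial size, and each solution is an algorithm. We also determine the price of gradual release. If $m\ge4$ and the budgets range up to $\ln R$, where $R\ge3$, the best guaranteed ratio to the optimal one-shot variance is $1+\Theta(\min\{R^4/m^2,\ R/m,\ 1\})$. One algorithm attains this rate without knowing the future budgets.

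## 1. Introduction

Under LDP, every client perturbs its own value before reporting it, and a privacy budget limits what all of its reports reveal together. The budget may grow, for instance when the data ages or a buyer pays for more accuracy. The client then has to add a new report to reports that cannot be taken back.

Pan [1] solved this problem for randomized response. For budgets $\epsilon_1<\dots<\epsilon_n$, that algorithm generates outputs $o_1,\dots,o_n$ such that each prefix $o_{\le i}$ is $\epsilon_i$-LDP and each $o_i$ is distributed as an $\epsilon_i$-LDP randomized response. But randomized response is a poor frequency estimator on large domains. For fixed $\epsilon$ and large $m$, its variance is about $m/(4e^\epsilon)$ times that of subset selection, which is the optimal one-shot mechanism. We therefore ask how accurate the outputs can be when only the privacy requirement is kept and the mechanisms are arbitrary.

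### 1.1 Our Result

The first result is an exact solution for budgets known in advance (Theorem 3.1). The only feature of the past outputs that matters is one number, their smallest normalized likelihood, which we call the *floor*. The optimization over all algorithms reduces to an optimization over one-dimensional supermartingales, and then to a linear program with $O(n^3m^2)$ variables.

The second result is an algorithm that receives the budgets one at a time, as in [1] (Theorem 3.2). It has the following properties.

**Property 1.1.** For every $i$, the variance of the estimate computed from the outputs $o_i$ is at most
$$1+C\min\{e^{4\epsilon_i}/m^2,\ e^{\epsilon_i}/m,\ 1\}$$
times the optimal one-shot variance at $\epsilon_i$, where $C$ is an absolute constant. If $e^{\epsilon_i}\ge3m+1$, then $o_i$ is a randomized response and is exactly optimal.

**Property 1.2.** For every $i$, the prefix $o_{\le i}$ is $\epsilon_i$-LDP, and it leads to the same posterior belief as $o_i$ alone.

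The third result is a matching lower bound (Theorem 3.3). For all $m\ge4$ and $R\ge3$, there is a sequence of budgets up to $\ln R$ on which every algorithm loses a factor $1+\Omega(\min\{R^4/m^2,R/m,1\})$, even if it knows the sequence. In particular, gradual release is free for all sequences exactly when $m\le3$, and the price changes its form at $R=m^{1/3}$. The constants in the second and third results are not optimized.

### 1.2 Existing Work

Koufogiannis, Han and Pappas [2] gave a lossless gradual release for Laplace noise, and Andersson et al. [3] treated a large class of additive noises. Xiao, Tao and Chen [4] studied collusion-proof randomized response before [1]. These works preserve the utility of a prescribed mechanism. Girgis et al. [5] serve several LDP levels with variances of optimal order when the budgets are $O(1)$.

For a single budget, subset selection is due to Wang et al. [6] and Ye and Barg [7]. Its exact optimality among unbiased schemes is shown in [8] and [9]. Our profiles in Section 3.1 interpolate between the extremal mechanisms of Kairouz, Oh and Viswanath [10].

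The closest work is the multi-tier subset mechanism of Wang et al. [11]. It generates coupled templates that are exactly optimal at the budgets $\ln(m/d-1)$, for integers $d$, and matches other budgets to templates. Its authors remark that the optimal parameters might not be attainable at all levels together. We prove such an impossibility for all algorithms, find its size, and give the exact optimum for every list of budgets. Section 4.1 contains a comparison.

Three of our tools are standard. Describing signals by martingales of beliefs, and optimizing them by concave envelopes, comes from [12] and [13]. Majorization is treated in [14]. The exponential drift argument in Appendix C is of the kind used in [15].

## 2. Background

### 2.1 Local Differential Privacy and Privacy Budget

A client holds $X\in[m]$, where $m\ge2$. We write $r=e^\epsilon$ and call $1<r_1<\dots<r_n$ a *schedule*.

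**Definition 2.1.** A *gradual release* for a schedule is any randomized map from $X$ to outputs $o_1,\dots,o_n$ such that
$$\Pr(o_{\le i}\mid X=a)\le r_i\Pr(o_{\le i}\mid X=b)\qquad\text{for all } i,\ a,\ b,\ o_{\le i}.$$

Unless $X$ is specified, probabilities and expectations are taken with $X$ uniform. The *likelihood vector* of the prefix is
$$L_i(x)=\frac{\Pr(o_{\le i}\mid X=x)}{\Pr(o_{\le i})},\qquad x\in[m].$$
For outputs that are not discrete, this is a Radon–Nikodym derivative. The entries of $L_i$ sum to $m$, and $\max L_i\le r_i\min L_i$. Since $L_i/m$ is the posterior of $X$, the sequence $(L_i)$ is a martingale.

### 2.2 Frequency Estimation

Suppose that $N$ clients draw their values independently from an unknown distribution $p$ and run the same gradual release independently. The *variance* of an unbiased estimator $\hat p$ is $\max_p E\|\hat p-p\|_2^2$. It is governed by the *information*
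$$J_i=\tfrac1m E\|L_i\|_2^2-1 .$$

**Lemma 2.1.** Every unbiased estimator based on the prefixes $o_{\le i}$ has variance at least
$$\frac{(m-1)^2}{mNJ_i}. \tag{1}$$
If $J_i>0$ and the law of $L_i$ is invariant under permutations of $[m]$, then (1) is attained by averaging $\frac1m\mathbf 1+\frac{m-1}{mJ_i}(L_i-\mathbf 1)$ over the clients.

This is a standard calculation (compare [8], [9]), which we recall in Appendix A. Our task is thus to make $J_1,\dots,J_n$ large together.

## 3. DP Guarantee Relaxation with Optimal Utility

We first bound the information of any gradual release by its floors, and show how to turn a process of floors into an algorithm. We then treat known budgets, unknown budgets, and the lower bound.

### 3.1 The Floor of an Output

Let $I_r=[1/r,1]$. For $f\in I_r$, put
$$s_r(f)=\frac{m(1/f-1)}{r-1}\in[0,m],$$
and let $\theta$ be the fractional part of $s_r(f)$. The *profile* $v_r(f)\in\mathbb R^m$ has $\lfloor s_r(f)\rfloor$ entries $rf$, then one entry $(1+(r-1)\theta)f$ if $\theta>0$, and then entries $f$. It is nonincreasing and sums to $m$. Its first $j$ entries sum to
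$$T_j(r,f)=\min\{jrf,\ m-(m-j)f\}. \tag{2}$$

Define $g_r(f)=\frac1m\|v_r(f)\|_2^2-1$. Applying the identity $u^2=(r+1)fu-rf^2-(rf-u)(u-f)$ to each entry gives
$$g_r(f)=P(r)-r\,(f-c(r))^2-\frac{(r-1)^2}{m}f^2\,\theta(1-\theta), \tag{3}$$
where $P(r)=\frac{(r-1)^2}{4r}$ and $c(r)=\frac{r+1}{2r}$.

The points at which $s_r$ is an integer are the *knots*
$$\kappa_d(r)=\frac{m}{m+d(r-1)},\qquad 0\le d\le m.$$
The intervals $[\kappa_{d+1}(r),\kappa_d(r)]$ are the *cells*. The profile is affine in $f$ on each cell, so $g_r$ is convex on each cell. By (3), $g_r$ lies below a concave parabola and meets it at every knot. As $r$ grows, $\kappa_d(r)$ is nonincreasing and $r\kappa_d(r)$ is nondecreasing. Moreover,
$$\kappa_d'=-\frac{\kappa_d(1-\kappa_d)}{r-1},\qquad \kappa_{d-1}-\kappa_d=\frac{r-1}{m}\,\kappa_d\,\kappa_{d-1}\le\frac{r-1}{m}. \tag{4}$$

The profile at $\kappa_d$ is the likelihood vector of subset selection with subsets of size $d$. Randomized response is the case $d=1$. The information at this knot is
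$$G_d(r)=g_r(\kappa_d(r))=\frac{d(m-d)(r-1)^2}{(m+d(r-1))^2}.$$
We have $G_0=G_m=0$, and otherwise $G_d=(r-1)^2/(ru_d+1/u_d)^2$ with $u_d=\sqrt{d/(m-d)}$. Hence
$$G_{d+1}(r)-G_d(r)\ \text{ has the sign of }\ (m-d)(m-d-1)-r^2d(d+1). \tag{5}$$
Let $J^*(r)=\max_dG_d(r)=\max_f g_r(f)$, and let $d^*(r)$ be the smallest maximizing $d$. By (3), $\kappa_{d^*}$ is a knot nearest to $c(r)$, so
$$|\kappa_{d^*}(r)-c(r)|\le\frac{r-1}{2m}. \tag{6}$$

We use the theorem of Hardy–Littlewood–Pólya and Birkhoff [14] in the following form. Suppose that $u$ and $v$ have equal sums and that, for every $j$, the $j$ largest entries of $u$ sum to at most the $j$ largest entries of $v$. Then $u$ is a convex combination of at most $m^2$ permutations of $v$. We say that $v$ *majorizes* $u$.

**Lemma 3.1.** In every gradual release, the floors $F_i=\min_xL_i(x)$ form a supermartingale with $F_i\in I_{r_i}$, and $J_i\le E\,g_{r_i}(F_i)$.

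*Proof.* A minimum of martingales is a supermartingale. The entries of $L_i$ lie in $[F_i,r_iF_i]$ and sum to $m$. Hence $F_i\in I_{r_i}$, and the $j$ largest entries sum to at most $T_j(r_i,F_i)$. So $v_{r_i}(F_i)$ majorizes $L_i$, and $\|L_i\|_2\le\|v_{r_i}(F_i)\|_2$. ∎

For $n=1$, this recovers the known fact that $J^*(r)$ is the optimal one-shot information.

### 3.2 From Floors to an Algorithm

We set $r_0=1$, $F_0=1$ and $L_0=v_1(1)=\mathbf 1$.

**Definition 3.1.** A finite-state Markov chain with $F_i\in I_{r_i}$ is *admissible* if, for all $i\ge1$ and $j\in[m]$,
$$E[T_j(r_i,F_i)\mid F_{i-1}]\ge T_j(r_{i-1},F_{i-1}). \tag{7}$$

**Lemma 3.2.** For every admissible chain, there is a gradual release that satisfies Property 1.2 and in which $L_i$ is a uniformly random permutation of $v_{r_i}(F_i)$. In particular, $J_i=E\,g_{r_i}(F_i)$ and (1) is attained.

*Proof.* The output will be $o_i=(F_i,L_i)$. We first define a kernel $K_i(o_i\mid o_{i-1})$ that does not use $X$.

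Given $o_{i-1}=(f,L)$, let $\bar v=E[v_{r_i}(F_i)\mid F_{i-1}=f]$. This vector is nonincreasing, and by (7) it majorizes $v_{r_{i-1}}(f)$. So there is a random permutation $\Pi$, whose law depends only on $i$ and $f$, with $E\,\Pi\bar v=v_{r_{i-1}}(f)$. Draw independently this $\Pi$, the next state $F_i$, and a permutation $S$ that is uniform among those with $Sv_{r_{i-1}}(f)=L$. Set $L_i=S\Pi v_{r_i}(F_i)$.

Under $K_i$, the mean of $L_i$ is $L$. The kernel commutes with permutations of $[m]$, so by induction $L_i$ is a uniformly random permutation of $v_{r_i}(F_i)$.

A client with value $x$ draws its output from
$$\Pr(o_i\mid o_{i-1},X=x)=K_i(o_i\mid o_{i-1})\,\frac{L_i(x)}{L_{i-1}(x)}. \tag{8}$$
These probabilities sum to one because $L_i$ has mean $L_{i-1}$. Their product telescopes:
$$\Pr(o_{\le i}\mid X=x)=L_i(x)\prod_{k\le i}K_k(o_k\mid o_{k-1}).$$
Averaging over $x$ shows that the outputs follow the kernels $K_i$ when $X$ is uniform, and that $L_i$ is indeed the likelihood vector. Its entries lie in $[F_i,r_iF_i]$, and it is a function of $o_i$. This is Property 1.2. ∎

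The mean of $L_i$ is $L_{i-1}$ even conditionally on $S$. To sample (8), the client can therefore draw $S$ first and then choose among at most $m^2$ permutations $\Pi$ for each next state.

The deterministic chain $F_i=\kappa_1(r_i)$ is admissible by (2). For this chain, Lemma 3.2 gives the two guarantees of [1].

### 3.3 Budgets Known in Advance

Let $\Lambda=\{\kappa_d(r_i):0\le d\le m,\ i\in[n]\}$, $\Lambda_i=\Lambda\cap I_{r_i}$ and $\Lambda_0=\{1\}$. An admissible chain with $F_i\in\Lambda_i$ is described by the numbers $q_i(f,f')=\Pr(F_{i-1}=f,F_i=f')\ge0$, subject to
$$
\begin{aligned}
&\textstyle\sum_{f'}q_1(1,f')=1,\\
&\textstyle\sum_{f}q_i(f,f')=\sum_{f''}q_{i+1}(f',f'')&&(i<n,\ f'\in\Lambda_i),\\
&\textstyle\sum_{f'}q_i(f,f')\,[T_j(r_i,f')-T_j(r_{i-1},f)]\ge0&&(i\in[n],\ j\in[m],\ f\in\Lambda_{i-1}).
\end{aligned}\tag{9}
$$
Conversely, every nonnegative solution of (9) defines such a chain. The chain reaches targets $y_1,\dots,y_n$ if
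$$\textstyle\sum_{f,f'}q_i(f,f')\,g_{r_i}(f')\ge y_i\qquad(i\in[n]). \tag{10}$$

A general supermartingale need not satisfy (7). It may jump across several cells, or it may fall so fast that $r_iF_i$ decreases. We show that neither is ever needed.

Call $a\in I_r$ a *record* of $g_r$ if $g_r(a)\ge g_r(f)$ for all $f\in[a,1]$. The following lemma is proved in Appendix B.

**Lemma 3.3.** If $1<r<r'$ and $a$ is a record of $g_{r'}$, then $g_r$ has a record $b$ with $a\le b\le ar'/r$.

**Theorem 3.1.** For every $m$, every schedule and every $y\in\mathbb R^n$, the following are equivalent.

(a) Some gradual release has $J_i\ge y_i$ for all $i$.

(b) Some supermartingale with $F_i\in I_{r_i}$ has $E\,g_{r_i}(F_i)\ge y_i$ for all $i$.

(c) The linear system (9), (10) has a nonnegative solution.

In that case, the release can be chosen to satisfy Property 1.2 and to attain the variance (1) at every level.

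*Proof.* Lemma 3.1 gives (a)⇒(b), and Lemma 3.2 gives (c)⇒(a) and the last sentence. It remains to prove (b)⇒(c).

The vectors $y$ satisfying (c) are those lying coordinatewise below some point of a compact polytope. Any other vector is strictly separated from them by nonnegative weights $\lambda_i$, and a small perturbation makes all weights positive. So it suffices to fix $\lambda_1,\dots,\lambda_n>0$ and find an admissible chain on the sets $\Lambda_i$ whose value $\sum_i\lambda_iE\,g_{r_i}(F_i)$ is at least that of every supermartingale.

*Step 1: an upper bound.* Put $\Psi_{n+1}=0$. For $i=n,\dots,1$, define on $I_{r_i}$
$$h_i=\lambda_ig_{r_i}+\Psi_{i+1},\qquad \Psi_i(f)=H_i(\min\{f,a_i\}),$$
where $H_i$ is the least concave majorant of $h_i$ and $a_i$ is the smallest maximizer of $h_i$. The function $\Psi_i$ is concave and nondecreasing, and $\Psi_i\ge h_i$. For any supermartingale, Jensen's inequality gives
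$$\lambda_iE\,g_{r_i}(F_i)+E\,\Psi_{i+1}(F_i)=E\,h_i(F_i)\le E\,\Psi_i(F_{i-1}). \tag{11}$$
Summing over $i$, its value is at most $\Psi_1(1)$.

*Step 2: a chain attaining the bound.* Suppose that $\Psi_{i+1}$ is affine between consecutive points of $\Lambda_i$, as it is for $i=n$. Then $h_i$ is convex between these points. Hence $a_i\in\Lambda_i$, and $H_i$ is affine between consecutive points of the contact set
$$C_i=\{f\in\Lambda_i:H_i(f)=h_i(f)\},$$
which contains $a_i$. So $\Psi_i$ is affine between consecutive points of $\Lambda_i$, and by induction these statements hold for every $i$.

The set $C_i$ also contains every knot $\kappa_d(r_i)$. Indeed, replacing $g_{r_i}$ by its parabola in the definition of $h_i$ gives a concave majorant of $h_i$ that equals $h_i$ at the knots.

Given $F_{i-1}=f$, let $\bar f=\min\{f,a_i\}$. If $\bar f\in C_i$, set $F_i=\bar f$. Otherwise, let $F_i$ be one of the two neighbors of $\bar f$ in $C_i$, chosen so that its mean is $\bar f$. Then $F_i\le a_i$, and $E[h_i(F_i)\mid F_{i-1}=f]=H_i(\bar f)=\Psi_i(f)$. Thus (11) is an equality for this chain.

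*Step 3: the chain is admissible.* Since $C_i$ contains the knots, the two neighbors lie in one cell, on which $T_j(r_i,\cdot)$ is affine. The left side of (7) is therefore $T_j(r_i,\bar f)$. By (2) and $\bar f\le f$, it is enough to show that $r_i\bar f\ge r_{i-1}f$.

This is clear if $\bar f=f$, and also if $i=1$, because $a_1\ge1/r_1$. In the remaining case, $\bar f=a_i$ and $f\le a_{i-1}$, so we need $r_ia_i\ge r_{i-1}a_{i-1}$.

Since $a_i$ maximizes $h_i$, $\lambda_i>0$ and $\Psi_{i+1}$ is nondecreasing, $a_i$ is a record of $g_{r_i}$. Lemma 3.3 gives a record $b$ of $g_{r_{i-1}}$ with $a_i\le b\le a_ir_i/r_{i-1}$. The function $\Psi_i$ is constant on $[a_i,1]$, so $h_{i-1}(b)\ge h_{i-1}(f')$ for all $f'\ge b$. Hence $a_{i-1}\le b\le a_ir_i/r_{i-1}$, as required. ∎

### 3.4 Continual Release of Unknown Budgets

To handle budgets that arrive one at a time, we construct a single Markov process $(F_r)_{r>1}$ and read it at the requested levels. Except under Rule 3 below, it has a subset size $D$, and $F_r=\kappa_D(r)$.

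By (5), the optimal size $d^*(r)$ is nonincreasing and equals $\lfloor m/2\rfloor$ for $r$ close to 1. The process starts at this size. It cannot follow $d^*$ exactly, because its floor would then jump upward deterministically whenever $d^*$ drops. Instead, it reduces its size at random times, as fast as a supermartingale can.

1. While $D=d^*(r)$, the size does not change.
2. While $D>d^*(r)$, the size jumps to $D-1$ at rate $-\kappa_D'(r)/(\kappa_{D-1}(r)-\kappa_D(r))$.
3. If $D\ge2$ and $F_r$ falls to $1/4$, Rules 1 and 2 are suspended and $F_r$ is *frozen* at $1/4$. At $r=3m+1$, where $\kappa_1(r)=1/4$, the process resumes with $D=1$.

At each $r$ there are finitely many states, and $F_r$ determines the state. The jump rates are bounded, and $F_r$ is continuous except for the jumps of Rule 2. Under Rule 2, the upward jumps exactly compensate the decrease of $\kappa_D$, so $F_r$ has zero drift.

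Each process $T_j(r,F_r)$ is a submartingale. Under Rules 1 and 3, both terms of (2) are nondecreasing in $r$. Under Rule 2, the function $T_j$ on the cell $[\kappa_D,\kappa_{D-1}]$ equals $jrf$ if $j<D$, and $m-(m-j)f$ if $j\ge D$. Its drift is then $jF_r$ or $0$, respectively.

Consequently, $F_{r_1},F_{r_2},\dots$ is admissible for every schedule, and its $i$-th transition depends only on $r_{i-1}$ and $r_i$. This gives the following algorithm.

> **Algorithm 1: Continual relaxation for frequency estimation**
>
> **Input:** the client's value $x$.
> 1. Set $r_0=1$ and $o_0=(1,\mathbf 1)$.
> 2. For $i=1,2,\dots$:
>    - Receive $\epsilon_i$ and set $r_i=e^{\epsilon_i}$.
>    - Compute the law of $F_{r_i}$ given $F_{r_{i-1}}$ from Rules 1–3.
>    - Draw $o_i$ from (8) and send it to the server.

**Theorem 3.2.** Algorithm 1 satisfies Properties 1.1 and 1.2. The law of its output at level $r$ does not depend on the other budgets. The information $J(r)$ of that output satisfies
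$$\frac{J^*(r)}{J(r)}\le1+C\min\Big\{\frac{r^4}{m^2},\ \frac rm,\ 1\Big\}$$
for an absolute constant $C$, and $J(r)=J^*(r)$ for $r\ge3m+1$.

Property 1.2 and the statement about the law follow from Lemma 3.2. The bounds on $J(r)$ are proved in Appendix C.

### 3.5 Price of Gradual Release

Define
$$\rho(m,R)=\sup_{\text{schedules with } r_n\le R}\ \ \inf_{\text{gradual releases}}\ \ \max_i\frac{J^*(r_i)}{J_i}.$$
By (1), this is the best ratio to the one-shot variance that can be guaranteed when the budgets are known in advance. It is nondecreasing in $R$.

Appendix D proves two lower bounds. The first uses two budgets on either side of a change of $d^*$. The second uses many budgets whose knots interlace, so that a floor staying near the knots must keep moving and accumulates variance.

**Lemma 3.4.** There is an absolute constant $\gamma_1>0$ such that $\rho(m,3)\ge1+\gamma_1/m^2$ for all $m\ge4$.

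**Lemma 3.5.** Let $\gamma_0=12000^{-2}$. If $100\le R\le m$, then
$$\rho(m,R)-1\ge\gamma_0\min\{R^4/m^2,\ R/m\}-R^2/m^2.$$

**Theorem 3.3.** If $m\le3$, then $\rho(m,R)=1$. If $m\ge4$ and $R\ge3$, then, with absolute implied constants,
$$\rho(m,R)=1+\Theta\Big(\min\Big\{\frac{R^4}{m^2},\ \frac Rm,\ 1\Big\}\Big).$$

*Proof.* For $m\le3$, (5) gives $d^*\equiv1$, so the chain $F_i=\kappa_1(r_i)$ is optimal at every level. For $m\ge4$, the upper bound is Theorem 3.2.

For the lower bound, let $R_0=2/\gamma_0$. If $R\le R_0$ or $m\le R_0^2$, the minimum in the statement is at most $R_0^4/m^2$, and Lemma 3.4 suffices.

Otherwise, let $R'=\min\{R,m/R_0\}$. Since $R_0\le R'\le m/R_0$, the subtracted term in Lemma 3.5, applied at $R'$, is at most half of the main term. Therefore
$$\rho(m,R)-1\ge\tfrac{\gamma_0}{2}\min\{R'^4/m^2,\ R'/m\}.$$
If $R'=R$, this is the claim. If $R'=m/R_0$, the last minimum is the constant $1/R_0$, which also gives the claim. ∎

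## 4. Discussion

### 4.1 Comparison with Randomized Response and Templates

Fix a bounded range of budgets and let $m$ grow. The relaxation of [1] has information $G_1(r)$, so its variance ratio is asymptotic to $m/(4r)$.

The templates of [11] lie at $r=m/d-1$, which are exactly the levels where $c(r)$ is a knot. There $J^*=P(r)$, and $P$ grows by a factor of at least $1+1/d$ from the template of size $d+1$ to that of size $d$. So answering the budgets in between with the preceding template gives a worst ratio of $1+\Omega(1/m)$. Algorithm 1 has ratio $1+O(1/m^2)$, which is the best possible order once the range includes all budgets up to $\ln3$. Moreover, every collusion-resistant multi-tier LDP mechanism in the sense of [11] satisfies Definition 2.1. None of them can therefore improve on Theorem 3.1, for any list of budgets.

As an example of Theorem 3.1, take $m=4$, $r_1=5/3$ and $r_2=2$. The one-shot optima are $1/16$ and $3/25$. The undominated achievable pairs $(J_1,J_2)$ form the segment from $(1/16,\,7/60)$ to $(3/49,\,3/25)$. The second endpoint is randomized response. At the first endpoint, $o_1$ is a subset of size 2, and $o_2$ is a subset of size 1 with probability $5/8$ and of size 2 otherwise.

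### 4.2 Fixed Datasets

In [1], the target is the empirical frequency of a fixed dataset. The optimal unbiased variance for this target is (1) minus $(m-1)/(mN)$, as shown in Appendix A. So Theorem 3.1 also describes this setting exactly.

In this setting, the excess ratio $J^*/J-1$ is divided by $1-J^*/(m-1)$. For $r\le3m+1$, this divisor lies in $[7/16,1]$, because $J^*(r)\le G_1(3m+1)=9(m-1)/16$. For larger $r$, Algorithm 1 is exactly optimal. Hence Theorems 3.2 and 3.3 hold for fixed datasets too.

## 5. Application

**Data market.** A seller who offers $n$ privacy tiers can maximize any nonnegative weighted sum of the $J_i$ subject to (9). The seller can also maximize $z$ subject to (9) and (10) with $y_i=zJ^*(r_i)$. By Theorem 3.1, this gives the smallest possible worst-tier variance ratio.

**Best ratio for unknown budgets.** Suppose that the levels are only known to lie in $[r_{\min},R]$, where $r_{\min}>1$. Take a grid starting at $r_{\min}$ on which $r-1$ grows by factors of $1+\eta$. Solve the last program on this grid, and answer each budget with the latest grid output it allows. Since $J^*(r)/(r-1)^2$ is nonincreasing, the resulting ratio is at most $(1+\eta)^2$ times the optimum for the grid. No algorithm can guarantee less than that optimum, because the grid is itself a possible schedule. We have no closed form for the best ratio, but this method attains it to any desired precision.

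## Appendix A. Variance of the Estimated Frequency

We prove Lemma 2.1, dropping the index $i$. At the uniform distribution, the score of one client in a direction $u\perp\mathbf 1$ is $\langle u,L\rangle$. The Fisher information matrix on this $(m-1)$-dimensional space thus has trace $E\|L-\mathbf 1\|_2^2=mJ$. If it is singular, no unbiased estimator exists. Otherwise its inverse has trace at least $(m-1)^2/(mJ)$, and the Cramér–Rao inequality gives (1).

If the law of $L$ is permutation invariant, its covariance matrix is $\frac{mJ}{m-1}(\mathrm{Id}-\frac1m\mathbf 1\mathbf 1^T)$. Hence
$$E[L-\mathbf 1\mid X=x]=E[L(x)(L-\mathbf 1)]=\tfrac{mJ}{m-1}\big(e_x-\tfrac1m\mathbf 1\big).$$
So, given $X=x$, the vector in Lemma 2.1 has mean $e_x$. Its mean squared distance from $\frac1m\mathbf 1$ is the same for every $x$, and equals $(m-1)^2/(mJ)$. The error of the average at $p$ is therefore (1) minus $\|p-\frac1m\mathbf 1\|_2^2/N$. ∎

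On any fixed dataset, the same calculation gives the error (1) minus $(m-1)/(mN)$. No estimator that is unbiased on every dataset has a smaller worst-case error. Indeed, on uniformly drawn data, its error for $p$ equals its average error for the empirical frequency plus $(m-1)/(mN)$, and this sum is at least (1).

## Appendix B. Proof of the Record Lemma

We prove Lemma 3.3. If $a=1$, take $b=1$. Otherwise, $\kappa_{d+1}(r')\le a<\kappa_d(r')$ for some $d$.

Since $a$ is a record, $g_{r'}(a)\ge G_d(r')$. Convexity on the cell then gives $G_{d+1}(r')\ge G_d(r')$. By (5) and $r<r'$,
$$G_{d+1}(r)\ge G_d(r)\ge\dots\ge G_0(r).$$
By convexity on each cell, $\kappa_{d+1}(r)$ and $\kappa_d(r)$ are records of $g_r$.

If $a\le\kappa_{d+1}(r)$, take $b=\kappa_{d+1}(r)$. Then $rb\le r'\kappa_{d+1}(r')\le r'a$, as required.

Otherwise, $a\in[\kappa_{d+1}(t),\kappa_d(t))$ for both $t=r$ and $t=r'$. We show that $g_r(a)\ge G_d(r)$. By convexity on $[a,\kappa_d(r)]$, it then follows that $b=a$ is a record.

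Put $A=dt+m-d-1$ and $B=dt^2+m-d-1$. Then $\kappa_d(t)=m/(A+1)$, and on the cell
$$m\,(g_t(f)+1)=Bf^2+(m-Af)^2 .$$
This parabola has its vertex at $mA/(A^2+B)$. So, for $f<\kappa_d(t)$ in the cell,
$$g_t(f)\ge G_d(t)\iff f\le m\tau(t),\qquad\text{where }\ \tau(t)=\frac{2A}{A^2+B}-\frac1{A+1}.$$
We know that $a\le m\tau(r')$, so it suffices to show that $\tau$ is nonincreasing. For $d=0$ it is constant. For $d\ge1$ we have $t\le A$, and hence $B\le At\le A^2$. Therefore
$$\frac{\tau'(t)}{d}=\frac1{(A+1)^2}-\frac{2(A^2-B+2At)}{(A^2+B)^2}\le\frac1{(A+1)^2}-\frac2{A^2+B}\le\frac1{(A+1)^2}-\frac1{A^2}<0. \qquad∎$$

## Appendix C. Utility of the Continual Relaxation

We prove the bounds in Theorem 3.2. A path of size $D\ge2$ is frozen at $r=1+3m/D<3m+1$. So for $r\ge3m+1$, every path has $D=1$, which equals $d^*(r)$ by (5). The output is then a randomized response, and $J(r)=J^*(r)$. From now on, let $r\le3m+1$, so that $F_r\ge1/4$.

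*Step 1: a constant factor.* We first check that $\kappa_{d^*}(r)\ge1/4$. For $d^*=1$, this follows from $r\le3m+1$. For $d^*\ge2$, optimality gives $\kappa_{d^*}+\kappa_{d^*-1}\ge2c(r)>1$. Since $\kappa_{d^*-1}\le2\kappa_{d^*}$, we get $\kappa_{d^*}>1/3$.

It follows that $d^*\le s_r(F_r)\le\lfloor m/2\rfloor$ in every state, frozen or not. So $v_r(F_r)$ has at least $d^*$ entries $rF_r$ and at least $m/2$ entries $F_r$. Since $g_r=m^{-2}\sum_{x<x'}(v_x-v_{x'})^2$,
$$g_r(F_r)\ge\frac{d^*(r-1)^2}{32m}\ge\frac{J^*(r)}{32}. \tag{12}$$
Also, $s_r(c(r))=m/(r+1)$, so $d^*\ge\max\{1,\lfloor m/(r+1)\rfloor\}\ge m/(4r)$. The first inequality in (12) then gives
$$J^*(r)\ge\frac{(r-1)^2}{128r}. \tag{13}$$

*Step 2: the loss in terms of the lag.* Let $Y_r=c(r)-F_r$. We claim that
$$J^*(r)-g_r(F_r)\le4r\,(Y_r)_+^2. \tag{14}$$
Under Rule 1, the left side is zero. Under Rule 2, $F_r$ is a knot below $\kappa_{d^*}$ and no nearer to $c(r)$. Hence $Y_r>0$, and the left side is at most $rY_r^2$ by (3). In the frozen state, $Y_r\ge1/4$ and $J^*(r)\le r/4$. This proves (14).

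*Step 3: the drift of the lag.* Let $Z_r=Y_r-(r-1)/m$. Under Rule 1, $Z_r<0$ by (6). In particular, this holds for $r$ close to 1.

Under Rules 2 and 3, $F_r$ has zero drift, so $Z_r$ has drift at most $c'(r)=-1/(2r^2)$. All jumps of $Z_r$ are downward. By (4) and $F_r\ge1/r$, the jump rate times the squared jump is at most
$$\frac{F_r(1-F_r)}{m}\le\beta(r):=\frac{r-1}{rm}.$$

Let $\phi$ be a convex $C^1$ function that vanishes on $(-\infty,0]$ and has nondecreasing second derivative on $(0,\infty)$. When $Z_r\le0$, the drift of $\phi(Z_r)$ is zero. When $Z_r>0$, Taylor's theorem bounds the drift by
$$-\frac{\phi'(Z_r)}{2r^2}+\frac{\beta(r)}2\,\phi''(Z_r). \tag{15}$$

*Step 4: two bounds on the lag.* For $\phi(z)=z_+^2$, the drift is at most $\beta(r)$, which is increasing in $r$. Integration gives
$$E(Z_r)_+^2\le\frac{(r-1)^2}{rm}. \tag{16}$$

Next, fix $u\le3m+1$, put $\alpha=m/(2u(u-1))$, and take $\phi(z)=e^{\alpha z}-1-\alpha z$ for $z>0$. For $r\le u$ we have $\alpha\beta(r)\le1/(2r^2)$. So (15) is at most
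$$\frac{\alpha}{4r^2}\big(2-e^{\alpha Z_r}\big)\le\frac{\alpha}{4r^2}\big(1-\phi(Z_r)\big).$$
The right side also bounds the drift when $Z_r\le0$. Hence $\frac{d}{dr}E\phi(Z_r)\le\frac{\alpha}{4r^2}(1-E\phi(Z_r))$ almost everywhere on $(1,u]$. Since $E\phi(Z_r)$ starts at zero, $E\phi(Z_u)\le1$. Using $\phi(z)\ge\alpha^2z_+^2/2$, we obtain
$$E(Z_u)_+^2\le\frac{8u^2(u-1)^2}{m^2}. \tag{17}$$

*Step 5: conclusion.* We have $(Y_r)_+^2\le2(Z_r)_+^2+2(r-1)^2/m^2$. With (16), (17) and $r\le4m$, this gives
$$E(Y_r)_+^2\le24(r-1)^2\min\{r^2/m^2,\ 1/(rm)\}.$$
By (13) and (14),
$$1-J(r)/J^*(r)\le12288\,\min\{r^4/m^2,\ r/m\}.$$
Together with the bound $J(r)\ge J^*(r)/32$ from (12), this proves the theorem. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Two Budgets

We prove Lemma 3.4. Choose $d\ge1$ such that $G_d(\hat r)=G_{d+1}(\hat r)$ for some $\hat r\in(1,3)$.

At any level $r$, consider the line through $(\kappa_{d+1},G_{d+1})$ and $(\kappa_d,G_d)$. It lies above $g_r$ at all knots, by concavity of the parabola. It therefore lies above $g_r$ on all of $I_r$, by convexity on the cells. By (3), its slope is
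$$\mu(r)=r\,[2c(r)-\kappa_d(r)-\kappa_{d+1}(r)],$$
and by (5) this slope has the sign of $r-\hat r$.

Take $1<r_1<\hat r<r_2\le3$ so close to $\hat r$ that $\eta=\kappa_d(r_2)-\kappa_{d+1}(r_1)>0$. By Lemma 3.1, every gradual release satisfies
$$J_1\le J^*(r_1)-|\mu(r_1)|\,[EF_1-\kappa_{d+1}(r_1)],\qquad J_2\le J^*(r_2)-|\mu(r_2)|\,[\kappa_d(r_2)-EF_2].$$
Since $EF_2\le EF_1$, the two brackets sum to at least $\eta$, so one of them is at least $\eta/2$. As $J^*(r_i)\le P(3)<1$, we get
$$\rho(m,3)-1\ge\tfrac\eta2\min\{|\mu(r_1)|,|\mu(r_2)|\}>0. \tag{18}$$
For every $m\ge4$, the choice $d=\lfloor m/2\rfloor-1$ gives $1<\hat r^2\le6$ by (5). So $\rho(m,3)>1$ for each such $m$, and it remains to treat large $m$.

Take $d=\lfloor3m/10\rfloor$, $r_1=\hat r-\frac1{2m}$ and $r_2=\hat r+\frac1{2m}$. As $m\to\infty$, we have $\hat r\to7/3$. Uniformly on $[r_1,r_2]$, both knots tend to $5/7$, their derivatives tend to $-15/98$, and $2c'(r)\to-9/49$. By (4) and $\mu(\hat r)=0$,
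$$m\eta\to\frac{100}{147}-\frac{15}{98}>0,\qquad m|\mu(r_i)|\to\frac73\cdot\frac6{49}\cdot\frac12=\frac17 .$$
So the bound (18) is of order $1/m^2$. ∎

### D.2 Many Budgets

We prove Lemma 3.5. Let $\omega=R/m$. If the lemma fails, there is $\delta>\rho(m,R)-1$ such that
$$\sigma^2:=\delta+\omega^2\le\gamma_0\min\{\omega,\ \omega^2R^2\}. \tag{19}$$
In particular, $\omega\le\sigma\le1/12000$.

Put $K=\lfloor1/\omega\rfloor$, and consider the schedule
$$r_i=1+\frac m{t_i},\qquad t_i=\frac2\omega-\frac{i-1}2,\qquad 1\le i\le K+1.$$
Then $1+R/2\le r_i\le1+2R/3\le R$, and $s_{r_i}(f)=t_i(1/f-1)$. By the choice of $\delta$, some gradual release has $J_i\ge(1-\delta)J^*(r_i)$ for all $i$. Let $F_i$ be its floors, let $c_i=c(r_i)$, and let $\theta_i$ be the fractional part of $s_{r_i}(F_i)$.

*Step 1: the floor stays near $c_i$ and near a knot.* By (3) and (6), $P(r_i)-J^*(r_i)\le r_i\omega^2/4$. Since $J^*(r_i)\le r_i/4$, it follows that $P(r_i)-J_i\le r_i\sigma^2/4$. Lemma 3.1 and (3) now give
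$$E(F_i-c_i)^2\le\frac{\sigma^2}4,\qquad E[F_i^2\theta_i(1-\theta_i)]\le\frac{mr_i\sigma^2}{4(r_i-1)^2}\le\frac{\sigma^2}\omega\le\gamma_0. \tag{20}$$

Call level $i$ *good* if $|F_i-c_i|\le5\sigma$ and $s_{r_i}(F_i)$ is within $1/8$ of an integer. The first condition fails with probability at most $1/100$. When it holds, $F_i\in[0.49,0.52]$, because $c_i\in[0.5,0.51]$. If the first condition holds and the second fails, then $F_i^2\theta_i(1-\theta_i)>1/40$. This has probability at most $40\gamma_0<1/100$. So two consecutive levels are both good with probability at least $0.96$.

*Step 2: the floor moves between good levels.* Suppose that levels $i$ and $i+1$ are good. Then
$$s_{r_i}(F_i)-s_{r_{i+1}}(F_i)=\tfrac12(1/F_i-1)\in[0.46,0.53].$$
So $s_{r_{i+1}}(F_i)$ is at distance at least $0.335$ from the integers, whereas $s_{r_{i+1}}(F_{i+1})$ is within $0.125$ of an integer. Therefore
$$0.21\le t_{i+1}\frac{|F_{i+1}-F_i|}{F_iF_{i+1}}\le\frac{2|F_{i+1}-F_i|}{0.24\,\omega},$$
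and so $|F_{i+1}-F_i|\ge\omega/40$.

*Step 3: the moves accumulate.* Let $b_i=c_i+5\sigma$, which decreases with $i$, and let $\phi_i(f)=(b_i-f)_+^2$. By convexity, the quantity
$$\phi_i(F_{i+1})-\phi_i(F_i)-\phi_i'(F_i)(F_{i+1}-F_i)$$
is nonnegative. When both levels are good, both floors are at most $b_i$, and this quantity equals $(F_{i+1}-F_i)^2$. Since $\phi_i'\le0$ and the floors form a supermartingale, $E[\phi_i'(F_i)(F_{i+1}-F_i)]\ge0$. Hence
$$E\phi_i(F_{i+1})\ge E\phi_i(F_i)+\omega^2/2000. \tag{21}$$

It remains to replace $\phi_i$ by $\phi_{i+1}$ on the left. From $c_i=\frac12+\frac{t_i}{2(t_i+m)}$, we get $b_i-b_{i+1}\le\frac1{4m}\le\frac\sigma4$. With (20), this gives $E(b_i-F_{i+1})_+\le6\sigma$. Thus
$$E\phi_i(F_{i+1})-E\phi_{i+1}(F_{i+1})\le2\cdot\frac1{4m}\cdot6\sigma=\frac{3\sigma\omega}R\le\frac{\omega^2}{4000}, \tag{22}$$
where the last step uses $\sigma\le\omega R/12000$ from (19).

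Combining (21) and (22) and summing over $i\le K$ yields
$$E\phi_{K+1}(F_{K+1})\ge K\omega^2/4000\ge\omega/8000.$$
On the other hand, (20) and (19) give
$$E\phi_{K+1}(F_{K+1})\le(5.5\,\sigma)^2\le31\gamma_0\,\omega<\omega/8000.$$
This contradiction proves the lemma. ∎
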